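# Spurious Structure from Hard Domain Assignment in Latent Intervened Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When domain indexes are hidden, one can treat them as parameters and maximize a penalized likelihood over the graph, the mechanisms and the indexes together. The LIN method of Liu and Kuang (2023) does this with neural mechanisms. We ask what the maximizer looks like with unlimited data and flexible conditionally Gaussian mechanisms. For every regular data distribution, two or more clusters and small penalties, its instantaneous graph has exactly one sink, whatever the true graph is. For two clusters, two domains, $n$ additional noise variables and edge penalty $\lambda$, it has $\Theta(\min\{n^2,\lambda^{-2/5}\})$ spurious edges. If instantaneous effects are linear and the domains are unequally likely, its estimated index converges to a fair coin that is independent of the true domain, however strong the interventions are.

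## 1. Introduction

Data from several interventional domains reveal more about a causal graph than observational data do (Yang et al., 2018; Brouillard et al., 2020). In a time series the domain of each sample is often unknown. Liu and Kuang (2023) therefore assign each sample to the cluster under which it is most likely, and score a graph by the resulting likelihood. Their Theorem 5.10 and Corollary 4.1 assert that this recovers the equivalence class of the graph and the domains.

Hard assignment is known to bias parameters (Bryant and Williamson, 1978), so exact recovery should not be expected. A biased fit could still have the right graph and useful labels, however. In this paper we ask two questions. ***Which graph does the hard-assignment score select?*** And ***how much do its labels say about the true domains?***

The answers come from one effect: an edge lets a mechanism see which cluster is currently ahead. A sequence of such mechanisms can separate two clusters in pure noise while hardly distorting the fitted mixture. Our contributions are as follows.

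1. **For arbitrary data**, every optimal graph has one instantaneous sink when the penalties are small (Theorem 5.3). The published identifiability claim therefore fails whenever the true instantaneous graph is disconnected.
2. **For causal structure**, the best score with $m$ edges falls short of its information-theoretic ceiling by $\Theta(m^{-3/2})$ on two-domain data with enough noise variables. This gives the exact order of the number of spurious edges (Theorem 5.4).
3. **For domain indexes**, the labels of every near-optimal fit become independent of the true domains under the conditions stated in the abstract (Theorem 5.5).

## 2. Related Works

**Structure learning with latent domains** Faria et al. (2022) put a prior on the latent interventions. Identifiability is known for mixtures of linear Gaussian interventions (Kumar et al., 2024) and for several Markov switching models (Balsells-Rodas et al., 2026; Hulsman et al., 2026). These works integrate the indexes out. The failures below occur in identifiable models and come from maximizing over the indexes.

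**Hard assignment** The unpenalized score is the classification likelihood, whose asymptotic bias was studied by Bryant and Williamson (1978). The closest work is that of Kearns et al. (1997). They decompose the loss into a fitting term and an entropy term, and explain its preference for balanced clusters. Our Lemma 5.1 is a sequential form of their decomposition. Letzelter et al. (2026) show that $N_c$ competing autoregressive models gain at most $\log N_c$ over the true likelihood. We determine the order of the gap in that bound for two Gaussian models with a given number of edges. Balanov et al. (2024) study the centroids that hard assignment extracts from pure noise. To our knowledge, no earlier work describes the selected graph or shows that the labels lose all information.

**Tools** The fourth-order degeneracy of two Gaussians that imitate one is known from overfitted mixtures (Chen and Chen, 2003; Ho and Nguyen, 2016). We prove the version we need, which is uniform in the weights. Our construction is a discrete analogue of the Föllmer drift (Föllmer, 1985; Lehec, 2013).

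## 3. Hard Assignment under Latent Interventions

**Data Generating Process** Let $X\in\mathbb R^d$ be the current sample, $Y$ the window of the previous $P-1$ samples, and $e$ the domain index. We take the joint process of samples and indexes to be stationary and ergodic. Given the indexes, the series is non-stationary. Let $p(x\mid y)$ be the conditional density with $e$ integrated out, and let $\phi$ be the standard normal density.

**Assumption 3.1.** $p>0$, $\mathbb E|X|^2<\infty$ and $\mathbb E|\log p(X\mid Y)|<\infty$.

This assumption is in force throughout.

**Model** A graph $\mathcal G$ has lagged edges and acyclic instantaneous edges. A *fit* on $\mathcal G$ consists of $N_c$ densities $f^{(c)}=\prod_j f_j^{(c)}(x_j\mid \mathrm{Pa}_j)$. Each factor is Gaussian, with mean and variance that are Borel functions of the parents. Liu and Kuang leave the family open, and this is the one that generates their synthetic data. The estimated index is $\hat e=\arg\max_c f^{(c)}(X\mid Y)$.

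Their matrices $M$ record which clusters share a mechanism, and $g(M)$ penalizes unshared mechanisms. For $N_c=2$, $g(M)$ is $2d$ plus the number of nodes with unshared mechanisms.

**Score** Maximizing their Equation (6) over partitions leaves the time average of $\log\max_c f^{(c)}$. Its population value is $\mathbb E\log p+\log N_c-\delta(f)$, where

$$\delta(f):=\mathbb E\log\frac{N_c\,p(X\mid Y)}{\max_c f^{(c)}(X\mid Y)}\ \ge 0 .$$

We call $\delta(f)$ the *deficit*. Let $\delta(\mathcal G,M)$ be its infimum over the fits allowed by $(\mathcal G,M)$. A pair is *optimal* if it minimizes

$$\delta(\mathcal G,M)+\lambda|\mathcal G|+\lambda_M\, g(M).\tag{1}$$

Appendix A shows that maximizers of the sample score are optimal pairs once the networks, and then the sample, are large enough.

**Definition 3.2.** *Padded data* have the form $X=(Z,W)$.

- The *core* $Z\in\mathbb R^k$ has two domains. Given $(Y,e)$, its density $p^{(e)}$ is a product of Gaussian mechanisms on a graph $\mathcal G^*$. We allow $p^{(1)}=p^{(2)}$.
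- The *noise variables* $W\in\mathbb R^n$ are standard Gaussian white noise, independent of the core process and the indexes.

Write $\alpha(y)=\Pr(e=1\mid Y=y)$, which depends only on the lagged core. In the true graph, the noise variables are isolated and never intervened. For padded data we always take $N_c=2$.

## 4. Raising the Score with Noise Variables

### 4.1. One noise variable

**Proposition 4.1.** *Take a fit of the core with finite deficit and $b:=\Pr(\hat e=1)-\Pr(\hat e=2)>0$. With one noise variable $W$, there is a fit whose deficit is smaller by at least $\frac12(b\,\mathbb E|W|)^2$ and whose estimated index is independent of $(Y,Z,e)$.*

The new fit exchanges the two sets of core mechanisms when $W<0$. It balances the clusters, and the sign of $W$ scrambles the label.

### 4.2. A clique of noise variables

List the nodes in a topological order, and define

$$w_j=\frac{\prod_{i\le j}f_i^{(1)}}{\prod_{i\le j}f_i^{(1)}+\prod_{i\le j}f_i^{(2)}},\qquad w_0=\tfrac12 .$$

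Let $p_j$ be the true density of $X_j$ given $\mathcal F_{j-1}:=\sigma(Y,X_1,\dots,X_{j-1})$. The chain rule gives

$$\delta(f)=\sum_j\mathbb E\,\mathrm{KL}\big(p_j\,\big\|\,w_{j-1}f_j^{(1)}+(1-w_{j-1})f_j^{(2)}\big)-\mathbb E\log\max(w_d,1-w_d).\tag{2}$$

A good fit must therefore move $w_j$ to $0$ or $1$ while each mixture stays close to the truth. At a noise node with current weights $w$ and $v=1-w$, consider the *$\epsilon$-split*

$$f_1=\mathcal N\Big(v\epsilon,\ 1-\frac{(1-w^2)\epsilon^2}{3}\Big),\qquad f_2=\mathcal N\Big(-w\epsilon,\ 1-\frac{(1-v^2)\epsilon^2}{3}\Big).\tag{3}$$

The mixture $wf_1+vf_2$ has the same first three moments as $\phi$. The split moves $w$ by order $\epsilon$ at a cost of order $\epsilon^8$. Our construction has three stages.

1. Use $r$ noise nodes to steer $w$ from $\frac12$ to $\alpha(Y)$ or $1-\alpha(Y)$.
2. Use the true mechanisms on the core, exchanged in the second case.
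3. Use $r$ further noise nodes to steer $w$ to $0$ or $1$.

**Proposition 4.2.** *For padded data and $1\le r\le n/2$, there is a fit with deficit at most $Cr^{-3}$, where $C$ is universal. It has at most $(2r+k)(2r+k+kP)$ edges and at most $2r+k$ nodes with unshared mechanisms.*

## 5. Analysis on the Maximizer

### 5.1. Preliminary

For a two-cluster fit, let $\pi_j=\Pr(\hat e=1\mid\mathcal F_j)$. This martingale ends in $\{0,1\}$.

A *step* consists of a density $p$ on $\mathbb R$, a function $\pi:\mathbb R\to[0,1]$ and Gaussian densities $f_1,f_2$. With $w=\int\pi p$ and $v=1-w$, its *error* $h$ is defined by

$$h^2=\int\big(\sqrt{\pi p}-\sqrt{wf_1}\big)^2+\int\big(\sqrt{(1-\pi)p}-\sqrt{vf_2}\big)^2 .$$

By Cauchy–Schwarz,

$$\|\pi p-wf_1\|_1+\|(1-\pi)p-vf_2\|_1\le 2h.\tag{4}$$

Given $\mathcal F_{j-1}$, node $j$ defines the step $(p_j,\pi_j,f_j^{(1)},f_j^{(2)})$, with $w=\pi_{j-1}$. Let $h_j$ be its error.

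**Lemma 5.1.** $\;2\,\mathbb E(\pi_0-\tfrac12)^2+\sum_j\mathbb E h_j^2\le\delta(f)$.

### 5.2. A lower bound for sparse graphs

Up to constants, no arrangement of edges improves on the clique.

**Proposition 5.2.** *For padded data there is $c>0$, depending only on the core, such that every fit with at most $m$ instantaneous edges has $\delta(f)\ge c\,(m+1)^{-3/2}$. The constant does not depend on $n$.*

The proof shows that a step with small error must be short, and that its mechanisms must nearly determine the current value of $\pi$. Many steps are then needed, and on average each needs many parents.

### 5.3. Main results

An *instantaneous sink* is a current variable with no child among the current variables.

**Theorem 5.3.** *Let the data satisfy Assumption 3.1, with any number of domains, and let $N_c\ge2$. For all sufficiently small $\lambda,\lambda_M\ge0$, every optimal graph has exactly one instantaneous sink. In particular, its instantaneous skeleton is connected.*

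This contradicts Theorem 5.10 of Liu and Kuang (2023). Two independent Gaussian variables, one of which has its mean shifted in the second domain, are already a counterexample. The gap is in their Equation (24). It treats the samples of a domain that fall in a cluster as an unbiased sample of that domain, but the partition is chosen by looking at those samples.

**Theorem 5.4.** *Consider padded data with $0\le\lambda_M\le\lambda$, and let $\rho=\min\{n,\lambda^{-1/5}\}$. There are $c,C,\rho_0>0$, depending only on the core and $P$, such that for $\rho\ge\rho_0$ every optimal pair satisfies*

$$c\rho^{2}\le|\mathcal G\setminus\mathcal G^*|\le C\rho^{2},\qquad c\rho^{-3}\le\delta(\mathcal G,M)\le C\rho^{-3}.$$

Thus a constant fraction of all possible edges is selected when $\lambda\le n^{-5}$.

**Theorem 5.5.** *Fix a core for which $p^{(1)}(\cdot\mid y)$ and $p^{(2)}(\cdot\mid y)$ are multivariate Gaussian and $\alpha(Y)\ne\frac12$ almost surely. Along every sequence of fits with $\delta(f)\to0$, on any graphs and with any numbers of noise variables,*

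$$\mathbb E\,\big|\Pr(\hat e=1\mid Y,Z,e)-\tfrac12\big|\to0 .$$

*This applies to all fits within $o(1)$ of the optimum of (1) as $\rho\to\infty$ in Theorem 5.4.*

The dependence on the lags may be nonlinear, and the domains may be arbitrarily far apart. On the core, each cluster converges to the pooled distribution, and $\Pr(\hat e=e)\to\frac12$.

## 6. Relation to Reported Experiments

We ran no experiments. In Tables 1–3 of Liu and Kuang (2023), LIN always has recall $1$ and positive structural Hamming distance, so all its errors are extra edges. This agrees in direction with our theorems but does not test them. Those runs use local optimization and five hidden units, and they do recover informative labels. Our results concern global maximizers over flexible mechanisms. They hold in the population, so evaluating the same score on held-out data does not remove the effect.

## 7. Conclusion

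The hard-assignment score rewards edges that help separate clusters, whether or not the data contain the corresponding dependence. With small penalties it always selects a graph with one sink. On padded data we found the exact order of the number of spurious edges, and conditions under which the labels become uninformative. The exponent for $N_c\ge3$ and the behavior of non-Gaussian families remain open.

## References

Balanov, A., Bendory, T., and Huleihel, W. Confirmation bias in Gaussian mixture models. arXiv:2408.09718, 2024.

Balsells-Rodas, C., Matsui, T., Mediano, P., Wang, Y., and Li, Y. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

Bertsekas, D. and Shreve, S. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

Brouillard, P., Lachapelle, S., Lacoste, A., Lacoste-Julien, S., and Drouin, A. Differentiable causal discovery from interventional data. *NeurIPS*, 2020.

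Bryant, P. and Williamson, J. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65, 1978.

Burkholder, D. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.

Chen, H. and Chen, J. Tests for homogeneity in normal mixtures in the presence of a structural parameter. *Statistica Sinica*, 13, 2003.

Faria, G., Martins, A., and Figueiredo, M. Differentiable causal discovery under latent interventions. *CLeaR*, 2022.

Föllmer, H. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.

Ho, N. and Nguyen, X. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2016.

Hulsman, R., Balsells-Rodas, C., and Magliacane, S. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.

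Kearns, M., Mansour, Y., and Ng, A. An information-theoretic analysis of hard and soft assignment methods for clustering. *UAI*, 1997.

Kumar, A., Shiragur, K., and Uhler, C. Learning mixtures of unknown causal interventions. arXiv:2411.00213, 2024.

Lehec, J. Representation formula for the entropy and functional inequalities. *Annales de l'IHP, Probabilités et Statistiques*, 49, 2013.

Letzelter, V., Malard, H., Fontaine, M., Richard, G., Essid, S., Bursuc, A., and Pérez, P. Multiple choice learning of low-rank adapters for language modeling. *ICML*, 2026.

Liu, C. and Kuang, K. Causal structure learning for latent intervened non-stationary data. *ICML*, 2023.

Teicher, H. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34, 1963.

Yang, K., Katcoff, A., and Uhler, C. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*, 2018.

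## A. Background

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. We use four standard facts.

- **(F1)** For $f=\mathcal N(a,1+b)$, let $\varepsilon(f)=\min(1,|a|+|b|)$. Then $\|f-\phi\|_1\asymp\|\sqrt{f/\phi}-1\|_{L^2(\phi)}\asymp\varepsilon(f)$. If $\varepsilon(f)$ is small enough, then also $\|\sqrt{f/\phi}-1\|_{L^8(\phi)}\lesssim\varepsilon(f)$. Near $\phi$ these follow by first-order expansion. Away from $\phi$, the two distances are bounded above and below.
- **(F2)** Martingale differences satisfy $\mathbb E|\sum\Delta_i|^8\lesssim\mathbb E(\sum\Delta_i^2)^4$ (Burkholder, 1973).
- **(F3)** A finite mixture of univariate Gaussians determines its mixing measure (Teicher, 1963).
- **(F4)** A Borel function of two Euclidean arguments has a universally measurable maximizer in the second argument wherever the supremum is attained (Bertsekas and Shreve, 1978, Proposition 7.50). Under a given law, the maximizer can be made Borel by a change on a null set.

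**Integrability** Since $-\log p_j\le-\log\phi+\phi/p_j$, each $\log p_j$ has an integrable negative part. Their sum is integrable, so each is integrable. Likewise $\log(f_j^{(\hat e)}/p_j)\le\sum_c f_j^{(c)}/p_j$, so each $\log f_j^{(\hat e)}$ is integrable when $\delta(f)<\infty$.

**Finite networks and samples** Let the means and log-variances range over an increasing sequence of uniformly bounded network classes, each continuously parametrized by a compact set. Suppose every bounded Borel function is a bounded limit in probability of members of their union.

Within one class, $\log\max_c f^{(c)}$ is continuous in the parameters and dominated by a multiple of $1+|X|^2$. The uniform ergodic theorem gives almost sure uniform convergence of the sample score.

The minimal deficit within a class tends to $\delta(\mathcal G,M)$. To see this, freeze the assignment $\hat e$ of a fit with finite deficit. Replace each mechanism by $\phi$ wherever its mean or log-variance exceeds a large bound in absolute value, and approximate the resulting parameters by networks. Both operations respect $(\mathcal G,M)$, and by dominated convergence they change $\mathbb E\log f^{(\hat e)}$ arbitrarily little. Reassigning samples can only raise the score.

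There are finitely many pairs $(\mathcal G,M)$. Hence sample maximizers are optimal pairs for all large classes and then all large samples.

## B. Detailed Proofs

### B.1. Proof for Proposition 4.1

Give $W$ the mechanism $\mathcal N(\epsilon,1)$ in cluster 1 and $\mathcal N(-\epsilon,1)$ in cluster 2. Exchange the core densities $f^{(1)},f^{(2)}$ when $W<0$. The larger of the two new densities is

$$\phi(W)\,e^{-\epsilon^2/2}\max\big(e^{\epsilon|W|}f^{(1)},\ e^{-\epsilon|W|}f^{(2)}\big).$$

Bound the maximum below by the term that the old assignment selects. The expected logarithm rises by at least $\epsilon b\,\mathbb E|W|-\epsilon^2/2$. Take $\epsilon=b\,\mathbb E|W|$.

Replacing $W$ by $-W$ exchanges the two new densities, and ties have probability zero. So the new index is a fair coin given $(Y,Z,e)$. ∎

### B.2. Proof for Proposition 4.2

**One split.** Take $\epsilon\le\epsilon_0$ in (3), and set $L_c=f_c/\phi$ and $\bar L=wL_1+vL_2$. Let $F$ denote any function $C(1+|x|)^Ce^{C\epsilon_0x^2}$ with universal $C$. Fix $\epsilon_0$ small enough that the finitely many such functions below are $\phi$-integrable.

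The functions $L_c^{\pm1}$, and the derivatives of $L_c$ in $(w,\epsilon)$ up to order five, are bounded by $F$. The coefficient of $\epsilon^i$ in $\bar L$ is a multiple of the $i$-th Hermite polynomial. It vanishes for $i=1,2,3$ because three moments match. Also $\bar L=1$ when $w\in\{0,1\}$. Taylor's theorem gives

$$|\bar L-1|\le wv\epsilon^4F,\qquad |L_1-L_2-\epsilon x|\le\epsilon^2F .$$

The cost of the split in (2) is therefore

$$\mathbb E_\phi[\bar L-1-\log\bar L]\le\mathbb E_\phi\big[(\bar L-1)^2/\bar L\big]\lesssim w^2v^2\epsilon^8.\tag{5}$$

The new weight is $w'=wL_1/\bar L=w+wv\epsilon\xi$, where $\xi=(L_1-L_2)/(\epsilon\bar L)$. We have $|\xi-x|\le\epsilon F$. Since $\mathbb E_\phi(L_1-L_2)=0$, we also have $\mathbb E_\phi\xi=O(\epsilon^4)$.

**Steering.** Fix $a\in[0,\frac12]$ and define

$$\Psi(w)=\min_{b\in\{a,1-a\}}\frac{(w-b)^2}{w(1-w)} .$$

We claim that from any $w_0\in[a,1-a]\cap(0,1)$, some choice of $r$ splits makes the total expected cost plus $\mathbb E\Psi(w_r)$ at most $O(r^{-3})$.

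The case $a=\frac12$ is trivial. Otherwise put $R=\frac12-a$, $z=w-\frac12$ and $D=R^2-z^2$. Note that $D\le4R^2wv$. Let

$$n_j=r+64/\epsilon_0^2-j,\qquad \epsilon_j^2=64/n_{j-1}.$$

At step $j$, use $\epsilon=\epsilon_jD_+/(2Rwv)\le\epsilon_j$. The process freezes, at no further cost, once $D\le0$.

If $D>0$, then $w'-w=\epsilon_jD\xi/(2R)$ and $D'=D(1+U)$, where

$$U=-\frac zR\epsilon_j\xi-\frac{D}{4R^2}\epsilon_j^2\xi^2,\qquad |U|\le\epsilon_jF.$$

Use $\sqrt{(1+U)_+}\le1+U/2-U^2/8+O(|U|^3)$ and $D+z^2=R^2$. For small $\epsilon_0$,

$$\mathbb E_\phi\sqrt{D'_+}\le\sqrt D\,\big(1-\epsilon_j^2/8+O(\epsilon_j^3)\big)\le\sqrt D\,(1-4/n_{j-1})\le\sqrt D\,(n_j/n_{j-1})^4 .$$

Hence $\mathbb E\sqrt{(D_j)_+}\le(n_j/n_0)^4$. There are three contributions to bound.

- By (5) and $D\le R^2$, step $j$ costs $O(\epsilon_j^8\sqrt D)$.
- If $D>0\ge D'$, then $|U|\ge1$, and one of $a,1-a$ lies between $w$ and $w'$. Since $w'(1-w')=wvL_1L_2/\bar L^2$, we get $\Psi(w')\le (w'-w)^2/(w'(1-w'))\le DF\le DF|U|^8$. This contributes $O(\epsilon_j^8\sqrt D)$ in expectation.
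- If $D_r>0$, say with $w_r\le\frac12$, then $\Psi(w_r)\le2(w_r-a)\le2\sqrt{D_r}$.

Up to a constant, the total is at most

$$\sum_{j=1}^r n_{j-1}^{-4}(n_{j-1}/n_0)^4+(n_r/n_0)^4\lesssim r^{-3}.$$

This proves the claim.

**Assembly.** Order the nodes as $r$ noise nodes, the core in its true order, and $r$ more noise nodes. Give each of them as parents its predecessors in this list and the lagged core. Leave the other noise nodes isolated, with shared mechanism $\phi$.

Steer the first block with $a=\min(\alpha(Y),1-\alpha(Y))$. Let $b\in\{\alpha,1-\alpha\}$ be nearest to the resulting weight $w$. On the core, use $(p^{(1)},p^{(2)})$ if $b=\alpha$ and $(p^{(2)},p^{(1)})$ otherwise. By data processing, the core contributes at most $\mathrm{KL}(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(w))\le\Psi(w)$ to (2).

Steer the second block with $a=0$. For this value, $-\log\max(w,1-w)\le\Psi(w)$. Thus (2) is $O(r^{-3})$. ∎

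### B.3. Proof for Lemma 5.1

Write $\pi_{j,1}=\pi_j$ and $\pi_{j,2}=1-\pi_j$. Since $\pi_{d,\hat e}=1$, telescoping gives

$$\delta(f)=\mathbb E\log(2\pi_{0,\hat e})+\sum_j\mathbb E\log\frac{\pi_{j,\hat e}\,p_j}{\pi_{j-1,\hat e}\,f_j^{(\hat e)}} .$$

Each term is an expected Kullback–Leibler divergence. Bound the first by Pinsker's inequality and the others by squared Hellinger distances. ∎

### B.4. Three lemmas on steps

**Lemma B.1.** *There are measurable functions $\hat w\in[0,1]$ and $\hat q\ge0$ of $(f_1,f_2)$ alone with the following property. Every step with $p=\phi$ and $q:=\int(\pi-w)^2\phi$ satisfies*

*(a) $\;q^4\le\int|\pi-w|^8\phi\lesssim h^2$;*

*(b) $\;\hat q\,(w-\hat w)^2\lesssim h^2$, $\quad q\lesssim\hat q+h^2$, $\quad\hat q\lesssim q+h^2$.*

*Proof.* Let $\hat w$ be the smallest minimizer of $\|uf_1+(1-u)f_2-\phi\|_1$ over $u\in[0,1]$. Put $D=\|f_1-f_2\|_1$ and $\hat q=(\hat w(1-\hat w)D)^2$. We use only that $\hat w$ is a minimizer, so by symmetry we may assume $w\le\frac12$.

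By (4), $\|wf_1+vf_2-\phi\|_1\le2h$. Also

$$|\pi-w|\le\min(1,2|\chi|)+2\big|\sqrt{f_2/\phi}-1\big|,\tag{6}$$

where $\chi=\sqrt{1-\pi}-\sqrt{vf_2/\phi}$ satisfies $\|\chi\|_{L^2(\phi)}\le h$.

*Part (b).* The triangle inequality gives $|w-\hat w|D\le4h$. This proves the first bound and shows $|\sqrt{\hat q}-wvD|\le4h$. Next, $\|f_2-\phi\|_1\le2h+wD$, so (6) and (F1) give $\sqrt q\lesssim h+wvD$. Finally, the identity

$$wv(f_1-f_2)=v(wf_1-\pi\phi)-w\big(vf_2-(1-\pi)\phi\big)+(\pi-w)\phi$$

gives $wvD\le2h+\sqrt q$.

*Part (a).* The first inequality is Jensen's. For the second, we may assume that $w>0$ and that $h$ is below a small universal constant. It suffices to prove

$$w\,\varepsilon(f_1)^4\lesssim h.\tag{7}$$

Indeed, $v\|f_2-\phi\|_1\le2h+w\|f_1-\phi\|_1$ then gives $\varepsilon(f_2)\lesssim h^{1/4}$. Now (a) follows from (6), (F1) and $\min(1,2|\chi|)^8\le4\chi^2$.

Write $f_1=\mathcal N(a,1+b)$ and $\nu=|a|+|b|^{1/2}$. We may assume $\nu>0$. Let $\mu=\min(\nu,\mu_0)$ for a small universal $\mu_0$, and let $\kappa=w/v\le1$. The characteristic function of $f_c$ is $e^{-t^2/2+u_c(t)}$, where $u_1=a(it)+b(it)^2/2$ and $u_2$ is also quadratic.

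For $|t|\le\mu/\nu\le1$ we have $|u_1|\le2\mu$ and

$$e^{u_2}=1-\kappa(e^{u_1}-1)+O(h).$$

Both sides stay near $1$ and $u_2(0)=0$, so we may take principal logarithms:

$$u_2=-\kappa u_1-\kappa(1+\kappa)\Big[\frac{u_1^2}2+\frac{(1+2\kappa)u_1^3}6+\frac{(1+6\kappa+6\kappa^2)u_1^4}{24}\Big]+O(\kappa\mu^5+h).$$

In the bracket, the terms of degree at least five in $t$ are $O(\mu^5)$. The coefficients of $(it)^3$ and $(it)^4$ are

$$c_3=\frac{ab}2+\frac{(1+2\kappa)a^3}6,\qquad c_4=\frac{b^2}8+\frac{(1+2\kappa)a^2b}4+\frac{(1+6\kappa+6\kappa^2)a^4}{24}.$$

Rescale the interval to $[-1,1]$. Since $u_1,u_2$ are quadratic, equivalence of norms on quartic polynomials gives

$$\kappa\big(|c_3|(\mu/\nu)^3+|c_4|(\mu/\nu)^4\big)\lesssim\kappa\mu^5+h .$$

If $c_3=0$ and $a\ne0$, substitution gives $c_4=-(1+\kappa+\kappa^2)a^4/36\neq0$. If $a=0$, then $c_4=b^2/8\ne0$. By weighted homogeneity and compactness, $|c_3|/\nu^3+|c_4|/\nu^4\gtrsim1$, uniformly in $\kappa\in[0,1]$. Hence $\kappa\mu^4\lesssim\kappa\mu^5+h$.

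For small $\mu_0$ this gives $\kappa\mu^4\lesssim h$. Since $\kappa\ge w$ and $\mu\ge\mu_0\,\varepsilon(f_1)$, (7) follows. ∎

**Lemma B.2.** *Take a fit of padded data with deficit $\delta$ and at most $m$ instantaneous edges. If the consecutive nodes $a+1,\dots,b$ of a topological order are all noise nodes, then*

$$\mathbb E(\pi_b-\pi_a)^2\lesssim\big(\delta\,(m+1)^{3/2}\big)^{1/8}.$$

*Proof.* Put $\ell=\sqrt{m+1}$. It suffices to prove the bound $O(\sqrt\beta)$ whenever $0<\beta\le1$ and $\delta\le\beta^4\ell^{-3}$. Set $\eta=\beta/\ell$, so that $\delta\le\beta\eta^3$.

All indexes below lie in $(a,b]$. Let $\Delta_j=\pi_j-\pi_{j-1}$, and let $q_j,\hat q_j,\hat w_j$ be the quantities of Lemma B.1 at node $j$. Then $\mathbb E(\pi_b-\pi_a)^2=\sum\mathbb Eq_j\le\frac14$.

*Removing long steps.* Define $s_j=\min(\eta,\hat q_j)$, $t_j=\min(s_j,q_j)$ and $\Sigma=\sum t_j$. We have

$$q_j\lesssim t_j+h_j^2/\eta^3 .$$

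This is trivial if $t_j=q_j$, and it follows from Lemma B.1(b) if $t_j=\hat q_j$. If $t_j=\eta$, then $q_j\le q_j^4/\eta^3$, and Lemma B.1(a) applies. By Lemma 5.1,

$$\sum_j\mathbb Eq_j\lesssim\mathbb E\Sigma+\beta,\qquad(\mathbb E\Sigma)^2\le\mathbb E\Sigma^2\le\beta+2\Lambda,\qquad\Lambda:=\sum_{i<j}\mathbb E\,q_is_j.$$

It remains to show $\Lambda\lesssim\beta$.

*Non-parents.* Let $\Pi_j$ be the set of parents of $j$ in $(a,b]$, and let $d_j=|\Pi_j|$. Write

$$\pi_{j-1}=\pi_a+A_j+B_j,\qquad A_j=\sum_{i\in\Pi_j}\Delta_i,\qquad B_j=\sum_{i<j,\ i\notin\Pi_j}\Delta_i .$$

The variables $s_j$, $\hat w_j$ and $\pi_a$ are measurable with respect to $\mathcal H_j=\mathcal F_a\vee\sigma(X_{\Pi_j})$. For $i\notin\Pi_j$, the noise $X_i$ is independent of $\mathcal F_{i-1}\vee\mathcal H_j$. So the terms of $B_j$ remain martingale differences given $\mathcal H_j$, with the same conditional variances $q_i$. Therefore

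$$\sum_{i<j,\ i\notin\Pi_j}\mathbb E\,q_is_j=\mathbb E\,s_jB_j^2\le\mathbb E\,s_j(\pi_a-\hat w_j+B_j)^2\le2\,\mathbb E\,s_j(\pi_{j-1}-\hat w_j)^2+2\,\mathbb E\,s_jA_j^2 .$$

Sum over $j$ and apply Lemma B.1(b) and Lemma 5.1. We obtain

$$\Lambda\lesssim\delta+\sum_j\mathbb E\,s_jR_j,\qquad R_j:=2A_j^2+\sum_{i\in\Pi_j}q_i .$$

*Parents.* Orthogonality gives $\mathbb ER_j\le1$. At most $\ell$ nodes have $d_j>\ell$, and together they contribute at most $\ell\eta=\beta$.

For the other nodes, (F2), Hölder's inequality and Lemma B.1(a) give

$$\mathbb ER_j^4\lesssim d_j^3\sum_{i\in\Pi_j}\mathbb E\Delta_i^8\lesssim d_j^3\,\delta .$$

Over these nodes $\sum d_j^3\le\ell^2m\le\ell^4$. Lemma B.1(b) also gives $\sum\mathbb Es_j\lesssim1$. Since $s_jR_j\le\beta s_j+\eta R_j^4/\beta^3$, these nodes contribute $O(\beta+\eta\beta^{-3}\ell^4\delta)=O(\beta)$. Hence $\Lambda\lesssim\beta$. ∎

**Lemma B.3.** *Suppose a sequence of steps has $h\to0$, $w\to w_\infty$ and $p\to p_\infty$ in $L^1$. Along a subsequence, $\pi p\to w_\infty\gamma_1$ and $(1-\pi)p\to(1-w_\infty)\gamma_2$ in $L^1$, for some Gaussian densities $\gamma_1,\gamma_2$. In particular, $\pi\to w_\infty\gamma_1/p_\infty$ in $L^1(p_\infty)$.*

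*Proof.* If $w_\infty=0$, then $\pi p\to0$ and any $\gamma_1$ will do. Otherwise, pass to a subsequence along which the mean and log-variance of $f_1$ converge in $[-\infty,\infty]$.

If either limit is infinite, then $f_1\to0$ almost everywhere, so $\int\min(wf_1,p_\infty)\to0$. By (4) and $\pi\le1$, also $\int(wf_1-p_\infty)_+\to0$. Adding gives $w\to0$, a contradiction. So $f_1$ converges to a Gaussian $\gamma_1$, and (4) gives the claim. The second cluster is symmetric. ∎

### B.5. Proof for Proposition 5.2

Suppose a sequence of fits, with varying $n$ and $m$, has $\delta\,(m+1)^{3/2}\to0$. Pass to a subsequence in which the core nodes have a fixed relative order. The topological order then consists of $k$ core nodes and at most $k+1$ runs of noise nodes.

Call a sequence of $[0,1]$-valued random variables *interior* if none of its subsequential limit laws charges $\{0,1\}$. By Lemma 5.1, $\pi_0$ is interior. By Lemma B.2, each run of noise nodes preserves this property.

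Consider a core node $j$. Fix a compact set $\mathcal K\subset L^1$ of densities and $\theta,\epsilon>0$. There is $\tau>0$ such that every step with $p\in\mathcal K$, $w\in[\theta,1-\theta]$ and $h\le\tau$ satisfies

$$\int_{\{\pi(1-\pi)\le\tau\}}p\le\epsilon .$$

Otherwise, counterexamples with $\tau\to0$ would contradict Lemma B.3, whose limit $w_\infty\gamma_1/p_\infty$ then lies strictly between $0$ and $1$.

The random density $p_j$ depends only on the lagged core and the preceding core nodes. Its law on the separable space $L^1$ is fixed along the sequence, and hence tight. Also $h_j\to0$ in probability, by Lemma 5.1. So $\pi_j$ is interior whenever $\pi_{j-1}$ is.

It follows that $\pi_d$ is interior. This is impossible, because $\pi_d\in\{0,1\}$. ∎

### B.6. Proof for Theorem 5.3

There are finitely many pairs $(\mathcal G,M)$, and each has finite deficit. For small penalties, every optimal pair therefore minimizes the deficit itself.

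Suppose such a graph has two sinks. Order its nodes so that these are $d-1$ and $d$. Let $\mathcal G^-$ contain all lagged edges and all edges $i\to j$ with $i<j$, except $d-1\to d$. It contains $\mathcal G$, so with unshared mechanisms it also minimizes the deficit.

*The infimum on $\mathcal G^-$ is attained.* Group the nodes into the $d-1$ layers $\{1\},\dots,\{d-2\},\{d-1,d\}$. Each layer sees the whole history $\omega$, which consists of $y$ and the earlier layers. Let $p_l(\cdot\mid\omega)$ be the true density of layer $l$. For $s\in\mathbb R^{N_c}$, define $V_d(s,\omega)=\max_cs_c$ and

$$V_l(s,\omega)=\sup_{\gamma}\int V_{l+1}\Big(s+\log\frac{\gamma(x)}{p_l(x\mid\omega)},\ (\omega,x)\Big)\,p_l(x\mid\omega)\,dx .$$

Here $\gamma$ ranges over $N_c$-tuples of product Gaussian densities on the layer.

By backward induction, for almost every $\omega$, the function $V_l$ is finite, nondecreasing in $s$, and $1$-Lipschitz for the maximum norm. Jensen's inequality gives $V_l\le\log\sum_ce^{s_c}$. Finite second moments make the integral continuous in $\gamma$, so $V_l$ is measurable.

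Take a maximizing sequence along which all means and log-variances converge in $[-\infty,\infty]$. A Gaussian factor with an infinite limit tends to $0$ almost everywhere. Let $\gamma^*$ consist of the limiting factors, with $\phi$ in place of the degenerate ones.

By monotonicity and continuity, the limit superior of the integrand is at most its value at $\gamma^*$. The exponential of the integrand has integral at most $\sum_ce^{s_c}$ against $p_l$, so the positive parts are uniformly integrable. By Fatou's lemma, $\gamma^*$ attains the supremum.

Every fit on $\mathcal G^-$ has deficit at least $\log N_c-\mathbb EV_1(0,Y)$. Selecting maximizers layer by layer with (F4) gives a fit $f$ with equality. This $f$ minimizes the deficit over all graphs.

*A condition at a sink.* Let $j\in\{d-1,d\}$. Put $s_c=\sum_{i\ne j}\log f_i^{(c)}$, which does not involve $x_j$. Let $\tilde p$ be the density of $X_j$ given $(Y,X_{-j})$.

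Node $j$ may be given all other variables as parents without creating a cycle. Hence, for almost every $(y,x_{-j})$, the tuple $(f_j^{(c)})_c$ maximizes

$$\int\max_c\big(s_c+\log\gamma_c\big)\,\tilde p$$

over tuples of Gaussians. Otherwise some tuple with rational parameters would improve $f$ on a set of positive probability.

Let $A_c$ be the set of $x_j$ where $c$ is the strict maximizer. Each $A_c$ has positive measure. If not, deleting cluster $c$ would leave the maximum unchanged, and restoring it as a very narrow Gaussian would raise the maximum on an interval. In particular, the quadratics $s_c+\log f_j^{(c)}$ are distinct, and ties form a null set.

Each $f_j^{(c)}$ must then maximize $\int_{A_c}\tilde p\log\gamma$. So it has the mean and variance of $\tilde p$ conditioned on $A_c$. On $A_1$ we have $s_2-s_1<\log(f_j^{(1)}/f_j^{(2)})$. The right side is a polynomial of degree at most two, so its average over $A_1$ equals its mean under $f_j^{(1)}$. Arguing in the same way on $A_2$, we get

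$$-\mathrm{KL}\big(f_j^{(2)}\,\|\,f_j^{(1)}\big)<s_2-s_1<\mathrm{KL}\big(f_j^{(1)}\,\|\,f_j^{(2)}\big).\tag{8}$$

*Contradiction.* For $j=d-1$, (8) shows that $f^{(1)}_{d-1}\ne f^{(2)}_{d-1}$ almost surely. Now take $j=d$ and fix a typical $(y,x_1,\dots,x_{d-2})$. The two bounds in (8) do not depend on $x_{d-1}$, while $s_2-s_1$ is a nonconstant polynomial in $x_{d-1}$. Since $p>0$, (8) holds for Lebesgue-almost every $x_{d-1}$. This is impossible.

So there is only one sink. Every node has a directed path to it, which gives connectedness. ∎

### B.7. Proof for Theorem 5.4

Here constants may depend on the core and $P$. Compare an optimal pair with the fit of Proposition 4.2 for $r=\lfloor\rho/2\rfloor$. Since $g(M)\ge2d$ and $\lambda_M\le\lambda\le\rho^{-5}$,

$$\delta(\mathcal G,M)+\lambda|\mathcal G|\le C(\rho^{-3}+\lambda\rho^2)\le 2C\rho^{-3}.\tag{9}$$

Proposition 5.2 then forces at least $c\rho^2-1$ instantaneous edges. At most $k^2$ of them lie within the core, which proves the lower bound on spurious edges.

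If $\rho=\lambda^{-1/5}$, then (9) gives $|\mathcal G|\le2C\rho^2$. If $\rho=n$, then $|\mathcal G|\le P(n+k)^2$, which is of the same order. A second application of Proposition 5.2 gives the lower bound on the deficit. ∎

### B.8. Proof for Theorem 5.5

It suffices to treat subsequences in which the core nodes have a fixed relative order. Let $u_j=\Pr(e=1\mid\mathcal F_j)$, which is a function of $(Y,Z)$.

Both domains are Gaussian given $Y$, so their conditionals are Gaussian in every order. At a core node $j$ we therefore have

$$p_j=u_{j-1}\psi_1+(1-u_{j-1})\psi_2,\qquad u_j=u_{j-1}\psi_1/p_j,$$

with Gaussian $\psi_1,\psi_2$. The law of $(u_{j-1},\psi_1,\psi_2)$ is fixed along the sequence.

Moreover, $u_{j-1}\ne\frac12$ almost surely. This is clear when $\alpha(y)\in\{0,1\}$. Otherwise the log-odds of $u_{j-1}$ is a polynomial in the preceding core variables. It is not the zero polynomial, because $\mathbb E[u_{j-1}\mid Y]=\alpha(Y)\ne\frac12$.

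We claim that at each core node

$$\mathbb E\,\Big|(\pi_j-\tfrac12)(u_{j-1}-\tfrac12)-(\pi_{j-1}-\tfrac12)(u_j-\tfrac12)\Big|\to0.\tag{10}$$

The integrand is bounded, the parameters are tight, and $h_j\to0$ in probability. So it suffices to consider deterministic steps with $h\to0$ whose parameters $(u,\psi_1,\psi_2)$ and weight $w$ converge. By Lemma B.3, a subsequential limit satisfies

$$p=u\psi_1+(1-u)\psi_2=w\gamma_1+(1-w)\gamma_2,\qquad\pi=w\gamma_1/p .$$

Put $u'=u\psi_1/p$ and apply (F3). If $p$ is a single Gaussian, then $\pi=w$ and $u'=u$. Otherwise $(w,\pi)$ equals $(u,u')$ or $(1-u,1-u')$. In all three cases $(\pi-\frac12)(u-\frac12)=(w-\frac12)(u'-\frac12)$. This proves (10).

Now let $\bar\pi_j=\mathbb E[\pi_j\mid Y,Z]$. Lemma 5.1 gives $\bar\pi_0\to\frac12$ in probability. At a noise node, $\bar\pi_j=\bar\pi_{j-1}$ by independence. At a core node, conditioning in (10) gives

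$$(\bar\pi_j-\tfrac12)(u_{j-1}-\tfrac12)-(\bar\pi_{j-1}-\tfrac12)(u_j-\tfrac12)\to0\quad\text{in }L^1 .$$

The variable $u_{j-1}-\frac12$ has a fixed law with no atom at $0$. So $\bar\pi_{j-1}\to\frac12$ in probability implies the same for $\bar\pi_j$. After the $k$ core nodes, $\Pr(\hat e=1\mid Y,Z)=\bar\pi_d\to\frac12$ in probability, and hence in $L^1$.

Finally, $\hat e$ is a function of $(Y,Z,W)$, and $W$ is independent of $(Y,Z,e)$. Thus $\Pr(\hat e=1\mid Y,Z,e)=\bar\pi_d$. The comparison in (9) shows that fits within $o(1)$ of the optimum have $\delta(f)\to0$, which gives the last assertion. ∎
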